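# How Many Operating Points Can One Convexification of the Power Flow Equations Recover?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Madani, Lavaei and Baldick solve the power flow problem by a semidefinite program whose objective can be designed to recover several nominal points, with a neighborhood of each. We ask for how many points such an objective exists. For every system of $2n-1$ Hermitian quadratic measurements of $n$ complex voltages that has an observable state, almost every $s$-tuple of points is recovered by a single objective if $s(s-1)/2\le n-2$. This bound is exact for lossless networks with all voltage magnitudes specified, a Hamiltonian path, and generic susceptances. On some nearly uniform odd rings of this type, one more point gives an open set of unrecoverable tuples whose line angles are all $O(n^{-1/2})$. Random points are easier. For the classical power flow problem on any bounded-degree network without shunts, one objective recovers a linear number of points with high probability, if the voltages are i.i.d., bounded, and have a density. On some networks this linear order is optimal.**

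## I. Introduction

The state of a power network with $n$ buses is its vector of complex voltages. Power injections and squared voltage magnitudes are quadratic functions of this vector, and the power flow (PF) problem asks for the state given $2n-1$ of them. Madani, Lavaei and Baldick [1] replace these equations by a semidefinite program (SDP) with an artificial objective $\langle M,W\rangle$. Each matrix $M$ has a recovery region, which consists of the states that the SDP returns exactly.

### A. Objective Design Problem

A network visits many operating points, and one would like a single $M$ to serve them all. Theorem 2 of [1] shows that finding an $M$ that recovers $s$ given observable points, with a neighborhood of each, is a convex feasibility problem. It does not say when that problem is feasible.

One observable point can always be recovered. Two distinct solutions of the same PF problem can never be recovered together, but this obstruction can be removed by an arbitrarily small perturbation. We ask how many points it takes to create an obstruction that survives perturbation, and how many it takes for obstructions to become typical.

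### B. Contributions

Define
$$s_n\triangleq\max\Big\{s:\binom s2\le n-2\Big\}=\Big\lfloor\tfrac12\big(1+\sqrt{8n-15}\big)\Big\rfloor .$$

- Almost every tuple of $s_n$ points is recovered by one objective (Theorem 1). The measurements are arbitrary, provided that some state is observable. For $n=9241$, the size of the largest system in [1], this gives 136 points.
- The number $s_n$ cannot be improved for any $n$. Among lossless networks with all magnitudes specified and generic susceptances, it is the exact threshold whenever there is a Hamiltonian path. For such networks on a tree of maximum degree $d$, the threshold has order $\sqrt n+d$ (Theorem 2).
- On suitable odd rings, failure at $s_n+1$ points already occurs among states with very small line angles (Theorem 3).
- For the classical PF problem on bounded-degree networks, a linear number of points with i.i.d. voltages is recovered with high probability. This order is optimal in general, although $M$ has $n^2$ parameters (Theorems 4 and 5).

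These results concern the existence of an objective. We do not bound the size of the recovered neighborhoods.

### C. Related Work

The closest works are [1] and [2], which give convex tests for the recovery of several nominal points. The paper [3] covers large regions with finitely many objectives. In [4], one objective recovers all states with suitably bounded line angles, when all magnitudes and the flows on a spanning subgraph are measured. For a fixed feasible set, the objectives that make a given point optimal or a relaxation exact are studied in [5] and [6]. We know of no earlier feasibility guarantee for the design problem that allows the points to lie anywhere in the state space.

The order $\sqrt n$ is familiar from rank bounds for SDPs [7] and from simplicial faces of the elliptope [8], [9]. In particular, Tropp [9] shows that $c\sqrt n$ random vertices span a face. Those vertices are tied optima of one feasible set, whereas our points must be unique optima of different feasible sets. The arguments of [8], [9] also need the constraint map to be injective on the matrices supported on the span of the points. This can fail in the range of Theorem 1. Our question is an analogue of the storage capacity of an associative memory [10].

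Several techniques are borrowed. Theorem 1 uses the differentiation argument behind Terracini's lemma [11]. Theorem 3 uses Harris's method for computing monodromy groups [12]. Theorem 4 uses Mendelson's small-ball method [13], which was applied to rank-one measurements in [14]. Theorem 5 uses the support-constraint argument of the scenario approach [15].

### D. Notations

We write $\mathbb H^n$ for the real space of $n\times n$ Hermitian matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The imaginary unit is $\mathrm i$, and $e_j$ is a standard basis vector. For real vectors, $a\wedge a'=aa'^{\mathrm T}-a'a^{\mathrm T}$. A tuple $(v_1,\dots,v_s)$ is identified with the matrix $V$ that has these columns. "Almost every" refers to Lebesgue measure, and $n\ge2$ throughout.

## II. Preliminaries

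### A. Semidefinite Programming Relaxation

Fix $M_1,\dots,M_{2n-1}\in\mathbb H^n$ and let $\mathcal A(W)=(\langle M_r,W\rangle)_r$. The recovery region $\mathcal R(M)$ is the set of $v\in\mathbb C^n$ for which $vv^*$ is the unique solution of
$$\text{minimize }\ \langle M,W\rangle\quad\text{subject to }\ \mathcal A(W)=\mathcal A(vv^*),\quad W\succeq0. \tag{1}$$

For $v\ne0$, the space $\mathcal T_v=\{uv^*+vu^*:u\in\mathbb C^n\}$ has real dimension $2n-1$. We call $v$ *observable* if $\mathcal A(\mathcal T_v)=\mathbb R^{2n-1}$. This is the Jacobian condition of [1], written without a phase reference.

**Assumption 1.** *At least one vector is observable.*

Under this assumption, the unobservable vectors form a proper real algebraic subset of $\mathbb C^n$.

If $v$ is observable, then $\mathbb H^n=\ker\mathcal A\oplus\mathcal T_v$. Taking orthogonal complements shows that exactly one matrix $H(M,v)\in M+\operatorname{span}\{M_r\}$ annihilates $v$. This matrix is linear in $M$. The sum $\tilde\kappa(M,v)$ of its two smallest eigenvalues is the observability factor of [1], and is concave in $M$.

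**Definition 1.** *The matrix $M$ certifies $v$ if $v$ is observable and $\tilde\kappa(M,v)>0$, that is, $H(M,v)$ is positive definite on $v^\perp$. A tuple is jointly recoverable if one matrix certifies all its members.*

By [1, Proposition 2], an observable $v$ is certified by $M$ if and only if it lies in the interior of $\mathcal R(M)$. Since $M$ can be rescaled, joint recoverability is exactly the feasibility of the design problem (16) of [1].

### B. Classical Power Flow Problem

Our networks are connected and have no shunt elements. Each line $kl$ has nonnegative resistance, positive reactance, and admittance $y_{kl}$. In terms of $W=vv^*$, the injection at bus $k$ is
$$p_k+\mathrm i q_k=\sum_l \bar y_{kl}(W_{kk}-W_{kl}). \tag{2}$$
The classical PF problem specifies $W_{\rho\rho}$ at a reference bus $\rho$. At every other bus it specifies either $(p_k,W_{kk})$, for a PV bus, or $(p_k,q_k)$, for a PQ bus. Assumption 1 then holds by [1, Lemma 2].

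A *lossless PV network* has $y_{kl}=-\mathrm i b_{kl}$ with susceptances $b_{kl}>0$, and no PQ buses. Its measurements are
$$W_{kk}\ \ (\text{all }k),\qquad p_k=\sum_l b_{kl}\operatorname{Im}W_{kl}\ \ (k\ne\rho). \tag{3}$$

### C. Conflicts

Let $\mathcal K(v)$ be the cone of matrices $Z\in\ker\mathcal A$ such that $y^*Zy\ge0$ for all $y\perp v$. For $V\in\mathbb C^{n\times s}$, define
$$\mathcal A_V:\mathbb H^s\to\mathbb R^{2n-1},\qquad \mathcal A_V(X)=\mathcal A(VXV^*).$$

**Definition 2.** *A conflict for $(v_1,\dots,v_s)$ is a family $Z_j\in\mathcal K(v_j)$, not all zero, with $\sum_jZ_j=0$.*

**Lemma 1.** *Let $v_1,\dots,v_s$ be observable.*

*i) $M$ certifies $v_j$ if and only if $\langle M,Z\rangle>0$ for every nonzero $Z\in\mathcal K(v_j)$.*

*ii) The tuple is jointly recoverable if and only if it has no conflict.*

*iii) If the $v_j$ are linearly independent, every conflict has the form $Z_j=VX_jV^*$, where $X_j\in\ker\mathcal A_V$ is positive semidefinite on $e_j^\perp$ and $\sum_jX_j=0$.*

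All proofs are collected in Section V.

## III. Recovery of Generic Nominal Points

**Definition 3.** *The generic capacity $s^*$ of a measurement system is the supremum of those $s$ for which almost every $s$-tuple is jointly recoverable.*

**Theorem 1.** *Under Assumption 1, $s^*\ge s_n$. More precisely, if $\binom s2\le n-2$, the $s$-tuples that are not jointly recoverable lie in a proper real algebraic subset of $\mathbb C^{n\times s}$.*

The points may be far apart and may lie on different solution branches. Adding measurements can only enlarge $\mathcal R(M)$, so the same objective still works when more data are available.

### A. Exactness of the Bound

The next lemma shows when the obstruction caused by multiple PF solutions survives perturbation.

**Lemma 2.** *Suppose that $\mathcal A(v_1v_1^*)=\dots=\mathcal A(v_sv_s^*)$ and that $\mathcal A_V$ is onto. For every $(\mathcal A',V')$ sufficiently close to $(\mathcal A,V)$, no recovery region of $\mathcal A'$ contains all columns of $V'$.*

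**Theorem 2.** *Consider a lossless PV network. The following statements hold for almost every choice of susceptances.*

*i) If the network has a Hamiltonian path, then $s^*=s_n$.*

*ii) If it has a spanning tree of maximum degree $d$, then $s^*<7(\sqrt n+d)$.*

*iii) If it is a tree of maximum degree $d$, then $s^*\ge\lfloor d/2\rfloor$, and hence $s^*=\Theta(\sqrt n+d)$.*

*For each such choice, i) and ii) persist under sufficiently small changes of the admittances, including the addition of resistance.*

### B. Conflicts Among States with Small Line Angles

The tuples constructed for Theorem 2 have some line angles near $180^\circ$. The same threshold also appears when all line angles are small.

**Theorem 3.** *Let $n\ge3$ be odd, $s=s_n+1$ and $\varepsilon>0$. There are a lossless PV ring with $n$ buses and susceptances within $\varepsilon$ of $1$, and a nonempty open set of $s$-tuples, such that for every tuple in this set:*

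*i) all voltage magnitudes are within $\varepsilon$ of $1$, and all angle differences across lines have absolute value less than $\pi s/n+\varepsilon$;*

*ii) no recovery region contains all members of the tuple.*

For example, on a suitable ring with 9241 buses, almost every tuple of 136 states is jointly recoverable. Yet an open set of tuples of 137 states, with all line angles below $2.7^\circ$, is not.

**Remark 1.** The states in Theorem 3 have different winding numbers around the ring, so they are not all close to the flat voltage profile. The theorem is therefore consistent with the local recovery guarantee of [1].

## IV. Recovery of Random Nominal Points

Above the generic capacity, unrecoverable tuples have positive measure, but they can still be exponentially rare. Let $\nu$ be a probability distribution on $\mathbb C$ with a density and bounded support. Draw all entries of $V\in\mathbb C^{n\times s}$ independently from $\nu$. One example is the test distribution of [1], with magnitude uniform on $[0.9,1.1]$ and phase uniform on $[-\theta,\theta]$, for any fixed $\theta\in(0,\pi]$.

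**Theorem 4.** *There is $c>0$, depending only on $\nu$, with the following property. Consider the classical PF problem on any network of Section II-B with maximum degree $d$ and any assignment of PV and PQ buses. If $s\le cn/d^2$, then $V$ is jointly recoverable with probability at least $1-e^{-cn/d^2}$.*

The constant does not depend on the line impedances. The order in $n$ cannot be improved in general.

**Theorem 5.** *Suppose in addition that the density of $\nu$ has a positive lower bound near $1$. There are a lossless feeder with two PQ buses and a constant $C$, both depending only on $\nu$, with the following property. Consider the classical PF problem on any network in which this feeder is attached only at the reference bus. If $s\ge Cn$, then $V$ is jointly recoverable with probability at most $e^{-s/C}$.*

## V. Proofs

### Proof of Lemma 1

*Part i).* Compression of a Hermitian matrix to $v_j^\perp$ has kernel $\mathcal T_{v_j}$. It therefore maps $\ker\mathcal A$ isomorphically onto the Hermitian forms on $v_j^\perp$, and maps $\mathcal K(v_j)$ onto the positive semidefinite ones. For $Z\in\ker\mathcal A$ we have $\langle M,Z\rangle=\langle H(M,v_j),Z\rangle$. Since $H(M,v_j)v_j=0$, this is the inner product of the two compressions. The claim follows.

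*Part ii).* Let $\mathcal B_j$ consist of the members of $\mathcal K(v_j)$ whose compression has trace one. This set is compact and convex, and it generates the cone. By strict separation, some $M$ is positive on every $\mathcal B_j$ if and only if $0\notin\operatorname{conv}\bigcup_j\mathcal B_j$. The latter condition says that there is no conflict.

*Part iii).* Let $y$ be orthogonal to all $v_j$. The numbers $y^*Z_jy$ are nonnegative and sum to zero, so they all vanish. As $Z_j$ is positive semidefinite on $v_j^\perp$, the vector $Z_jy$ is orthogonal to $v_j^\perp$. Thus $Z_jy=c_jv_j$ for some scalar $c_j$. Summing over $j$ and using linear independence gives $c_j=0$.

Hence the range of $Z_j$ lies in that of $V$, and $Z_j=VX_jV^*$ for a unique $X_j$. The remaining claims hold because $V$ is injective and $V^*$ maps $v_j^\perp$ onto $e_j^\perp$. $\square$

### Proof of Theorem 1

Call a tuple *regular* if its members are observable and linearly independent, and if every subtuple $U$, of any size $t$, maximizes $\operatorname{rank}\mathcal A_U$ over $\mathbb C^{n\times t}$. For $s\le n$, the tuples that are not regular lie in a proper real algebraic subset. Note that $s_n\le n-1$.

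Suppose that a regular tuple has a conflict. Choose one with the fewest nonzero terms, say $Z_1,\dots,Z_t$, and put $U=[v_1\ \cdots\ v_t]$. By Lemma 1, applied to $U$, we have $Z_j=UX_jU^*$ with $X_j\in\ker\mathcal A_U$.

*Step 1: $\dim\ker\mathcal A_U\ge t-1$.* Suppose that $\sum_{j<t}c_jZ_j=0$ is a nontrivial real relation. Scale it so that $\max_jc_j=1$, and put $c_t=0$. Then the matrices $(1-c_j)Z_j$ form a conflict with fewer nonzero terms, which is impossible. So $X_1,\dots,X_{t-1}$ are linearly independent.

*Step 2: some $v_j$ lies in the range of $Z_j$.* If $v_j$ is outside that range, there is $y\in\ker Z_j$ with $v_j^*y\ne0$. Every vector is then the sum of a multiple of $y$ and a member of $v_j^\perp$, so $Z_j\succeq0$. This cannot hold for all $j$, because the $Z_j$ are nonzero and sum to zero.

*Step 3: $\mathcal A_U$ is onto.* By Step 2, $v_j=UX_jx$ for some $j$ and some $x\in\mathbb C^t$. Given $u\in\mathbb C^n$, let $U(\tau)=U+\tau ux^*$. The rank of $\mathcal A_{U(\tau)}$ is maximal at $\tau=0$, so it is constant for small real $\tau$. The orthogonal projection $X(\tau)$ of $X_j$ onto $\ker\mathcal A_{U(\tau)}$ is therefore smooth in $\tau$.

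Differentiating $\mathcal A\big(U(\tau)X(\tau)U(\tau)^*\big)=0$ at $\tau=0$ gives
$$\mathcal A(uv_j^*+v_ju^*)=-\mathcal A_U\big(X'(0)\big).$$
Thus the image of $\mathcal A_U$ contains $\mathcal A(\mathcal T_{v_j})=\mathbb R^{2n-1}$.

Steps 1 and 3 give $t-1\le t^2-(2n-1)$, that is, $\binom t2\ge n-1$. This is impossible when $t\le s\le s_n$. By Lemma 1, every regular tuple of that size is jointly recoverable. $\square$

### Proof of Lemma 2

The matrices $X_j=I/s-e_je_j^*$ lie in $\ker\mathcal A_V$ and sum to zero. Let $X_j'$ be their orthogonal projections onto $\ker\mathcal A'_{V'}$. These also sum to zero. Since $\mathcal A_V$ is onto, they depend continuously on $(\mathcal A',V')$ near $(\mathcal A,V)$. In a small neighborhood we therefore have $e_je_j^*+X'_j\succ0$. Hence
$$W_j=V'(e_je_j^*+X_j')V'^*$$
is feasible for problem (1) with data $\mathcal A'$ and $v_j'$. Moreover, $\sum_jW_j=\sum_jv_j'v_j'^*$.

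At $(\mathcal A,V)$, every $W_j$ equals $VV^*/s$. This differs from some $v_jv_j^*$, since otherwise $\mathcal A_V$ would have rank at most one. The difference persists nearby. If all $v'_j$ belonged to $\mathcal R(M)$, we would obtain
$$\sum_j\langle M,W_j\rangle>\sum_j\langle M,v_j'v_j'^*\rangle,$$
which is a contradiction. $\square$

### Proof of Theorem 2

Let $V\in\{\pm1\}^{n\times s}$ have rows $a_1^{\mathrm T},\dots,a_n^{\mathrm T}$. All its columns have unit magnitudes and zero active injections, whatever the susceptances are. If $\mathcal A_V$ is onto, Lemma 2 gives $s^*<s$, both for this network and for all nearby ones.

For $W=VXV^*$ we have
$$W_{kk}=a_k^{\mathrm T}(\operatorname{Re}X)a_k,\qquad \operatorname{Im}W_{kl}=a_k^{\mathrm T}(\operatorname{Im}X)a_l .$$
Set $b_{kl}=1$ on a spanning tree and $b_{kl}=0$ elsewhere. The injections in (3) are then an invertible linear function of the numbers $\operatorname{Im}W_{kl}$ on the tree. So $\mathcal A_V$ is onto if:

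- (a) the $n$ matrices $a_ka_k^{\mathrm T}$ are linearly independent;
- (b) the $n-1$ matrices $a_k\wedge a_l$, for $kl$ in the tree, are linearly independent.

The maximal minors of $\mathcal A_V$ are polynomials in $b$. Thus (a) and (b) imply that $\mathcal A_V$ is onto for almost every $b$. It remains to choose the signs.

*Part i).* Let $s=s_n+1$ and number the buses along the path. Consider the word
$$1\ \,|\,\ 2\ 1\ \,|\,\ 3\ 2\ 1\ \,|\ \cdots\ |\,\ (s-1)\ \cdots\ 2\ 1,$$
which has $s-1$ blocks and length $\binom s2\ge n-1$. Let $j_k$ be its $k$th letter. Let $a_1$ be the all-ones vector, and obtain $a_{k+1}$ from $a_k$ by reversing the sign of entry $j_k$. Let $c_k$ be $a_k$ with entry $j_k$ replaced by zero. Then
$$a_{k+1}a_{k+1}^{\mathrm T}-a_ka_k^{\mathrm T}=\pm2\big(e_{j_k}c_k^{\mathrm T}+c_ke_{j_k}^{\mathrm T}\big),\qquad a_k\wedge a_{k+1}=\pm2\,e_{j_k}\wedge c_k. \tag{4}$$
The matrices in the first family have zero diagonal, unlike $a_1a_1^{\mathrm T}$. It therefore suffices to show that each family in (4) is linearly independent.

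Suppose that one family satisfies a nontrivial relation. Let $j$ be the largest letter $j_k$ that carries a nonzero coefficient. The entries $(j,i)$ with $i>j$ then give a nontrivial relation among the vectors $c_k$ with $j_k=j$, restricted to positions $j+1,\dots,s$.

The letter $j$ occurs once in each block $h=j,\dots,s-1$. For $h=j$, the restricted vector is all ones. For $h>j$, it has $-1$ in position $h$ and $+1$ in all later positions. Subtract the first vector from the others. The resulting vectors have their last nonzero entries in the distinct positions $s,j+1,\dots,s-1$, so they are independent. This contradiction proves (a) and (b). Hence $s^*\le s_n$, and Theorem 1 gives equality.

*Part ii).* By i), we may assume that $d\ge2$. Appending columns to $V$ preserves each of (a) and (b). The construction above achieves (a) with $s_n+1$ columns. We show that (b) can be achieved with $4r$ columns, where $r=\lceil\sqrt n\rceil+d$. This gives $s^*\le s_n+4r<7(\sqrt n+d)$.

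Choose the $a_k$ independently and uniformly from $\{\pm1\}^{4r}$. Such a vector lies in a fixed subspace of codimension $h$ with probability at most $2^{-h}$, because on that subspace some $h$ coordinates are determined by the others.

Root the tree, and number the buses so that parents precede children. Let $\mathcal S_k$ be the span of $a_i\wedge a_l$ over the tree lines with parent $i<k$ and child $l\ne k$. It involves neither $a_k$ nor the vectors at the children of $k$. For $a\in\mathbb R^{4r}$, define
$$\mathcal Y(a)=\{y\in\mathbb R^{4r}:a\wedge y\in\mathcal S_k\},$$
and call $a$ *bad* if $\dim\mathcal Y(a)\ge2r$.

We claim that the bad vectors span fewer than $r$ dimensions. Otherwise, take independent bad vectors $x_1,\dots,x_r$, with span $\mathcal X$. Choose subspaces $\mathcal Y_i\subseteq\mathcal Y(x_i)$ of dimension $r$ with $\mathcal Y_i\cap\mathcal X=\{0\}$. Suppose that $\sum_ix_i\wedge y_i=0$ with $y_i\in\mathcal Y_i$. Applying this matrix to the vectors of $\mathcal X^\perp$ shows that each $y_i$ lies in $\mathcal X$, so $y_i=0$. Hence $\dim\mathcal S_k\ge r^2>n$, which is false.

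Thus $a_k$ is bad with probability at most $2^{-3r}$. Suppose that it is not bad, and let $l$ be a child of $k$. Consider the span of $\mathcal Y(a_k)$, the vector at the parent of $k$, and the vectors at the earlier children of $k$. Its dimension is at most $2r+d\le3r$, so it contains $a_l$ with probability at most $2^{-r}$.

Order the lines by parent and then by child. If $a_l$ is outside this span, then $a_k\wedge a_l$ is outside the span of the matrices of all earlier lines. Therefore (b) fails with probability at most $2n2^{-r}<1$.

*Part iii).* If a regular $s$-tuple has a conflict, Step 3 of the proof of Theorem 1 gives a subtuple $U$, of size $t\le s$, for which $\mathcal A_U$ is onto. On a tree, this means that all $W_{kk}$ and all line flows are independent linear functions of $X\in\mathbb H^t$, where $W=UXU^*$.

At a bus $k$ of degree $d$, the entry $W_{kk}$ and the $d$ incident flows depend only on $XU^*e_k\in\mathbb C^t$. Hence $d+1\le2t$. So regular tuples with $s\le d/2$ have no conflict. $\square$

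### Proof of Theorem 3

We transfer the surjectivity of $\mathcal A_V$ from the sign vectors above to states with small line angles, by analytic continuation through complex solutions.

Normalize $v_\rho=1$. For the line $e$ that joins buses $e$ and $e+1$ (modulo $n$), put
$$z_e=\frac{v_e}{v_{e+1}}=\exp(\mathrm i\theta_e),\qquad \sigma_e=\frac{z_e-z_e^{-1}}{2\mathrm i},\qquad \chi_e=\frac{z_e+z_e^{-1}}2 .$$
For states with unit magnitudes, specifying the injections amounts to specifying the flows $\phi_e=b_e\sigma_e$ up to a common additive constant. Now allow $b$ and $z$ to be complex. With $\mathbb C^\times=\mathbb C\setminus\{0\}$, define
$$\mathcal Z=\Big\{z\in(\mathbb C^\times)^n:\prod_ez_e=1\Big\},\qquad \mathcal P=(\mathbb C^\times)^n\times(\mathbb C^n/\mathbb C\mathbf 1),$$
$$\Pi:(\mathbb C^\times)^n\times\mathcal Z\to\mathcal P,\qquad \Pi(b,z)=\big(b,[(b_e\sigma_e)_e]\big).$$

*Step 1: $\Pi$ is a finite branched covering.* Let $\Pi(b,z)$ range over a compact set. Then $b_e\sigma_e=\gamma+O(1)$ for a common number $\gamma$. If $|\gamma|\to\infty$, each $|z_e|$ has order $|\gamma|$ or $|\gamma|^{-1}$. As $n$ is odd, this contradicts $\prod_ez_e=1$. So all $z_e^{\pm1}$ are bounded, and $\Pi$ is proper.

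The fibers of $\Pi$ are compact affine varieties, hence finite. Both manifolds have dimension $2n-1$. Thus $\Pi$ is an unbranched covering over the connected complement $\mathcal P^\circ$ of its branch locus. Let $\mathcal E_t\to\mathcal P^\circ$ be the covering formed by the ordered $t$-tuples of distinct points of a fiber.

*Step 2: the monodromy group is doubly transitive.* Two distinct points $z,z'$ of a fiber satisfy $b_e(\sigma_e-\sigma'_e)=\delta$ for a common number $\delta$.

Suppose that $\delta=0$, and let $J$ be the nonempty set of lines on which $z'_e\ne z_e$. On $J$ we have $z_e'=-1/z_e$, so $\prod_{e\in J}(-z_e^2)=1$. This is impossible if $J$ contains all lines, since $n$ is odd. Otherwise it is a nontrivial equation on $\mathcal Z$. Such pairs therefore lie over a proper analytic subset of $\mathcal P$, and the pairs with $\delta\ne0$ are dense in $\mathcal E_2$.

The latter pairs are parametrized by $(z,z',\delta)$, through $b_e=\delta/(\sigma_e-\sigma_e')$. They form a Zariski open subset of $\mathcal Z\times\mathcal Z\times\mathbb C^\times$, which is connected. Hence $\mathcal E_2$ is connected.

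*Step 3: the monodromy group contains a transposition.* By the matrix-tree theorem, the Jacobian determinant of $\Pi$ in angle coordinates is a nonzero constant times
$$D=\sum_e\prod_{e'\ne e}b_{e'}\chi_{e'} .$$
If $D=0$ and one $\chi_e$ vanishes, then a second one vanishes. This happens only in codimension two. Where no $\chi_e$ vanishes, put $u_e=1/(b_e\chi_e)$. There $D$ is a nonvanishing multiple of $\sum_eu_e$. Varying $b$ shows that $D$ has zeros in this region and that they are simple.

Choose a smooth point of the branch locus outside the image of the set of codimension two. Near each critical preimage, $\Pi$ has the standard local form $(\tau,y)\mapsto(\tau^k,y)$. Here $k=2$, because the zero of $D$ is simple. The image of $d\Pi$ at that preimage is the tangent hyperplane of the branch locus. It is annihilated by the covector
$$\sum_eu_e(d\phi_e-\sigma_e\,db_e).$$
Indeed, this covector is well defined on $\mathcal P$ since $\sum_eu_e=0$, and it pulls back to $\sum_ed\theta_e=0$.

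Two critical preimages thus give proportional covectors. This forces $\sigma'=\sigma$ and $\chi'=\alpha\chi$ for a scalar $\alpha$. From $\sigma_e^2+\chi_e^2=1$ we get $\alpha=\pm1$. The value $\alpha=-1$ means that $z'_e=-1/z_e$ on all lines, which was excluded in Step 2. So there is exactly one critical preimage, and the local monodromy is a transposition.

A doubly transitive group that contains a transposition is the full symmetric group. Hence $\mathcal E_s$ is connected.

*Step 4: continuation.* Given $b$ and $s$ points of $\mathcal Z$, form the voltage matrix $V$ and the matrix $\tilde V$ with entries $1/V_{kj}$. For $X\in\mathbb C^{s\times s}$, put $W=VX\tilde V^{\mathrm T}$. Consider the linear map that sends $X$ to the numbers
$$W_{kk}\ \ (\text{all }k),\qquad \sum_lb_{kl}\frac{W_{kl}-W_{lk}}{2\mathrm i}\ \ (k\ne\rho).$$
Its maximal minors are holomorphic in $(b,V)$. When $b$ is real and all $|V_{kj}|=1$, this map is the complexification of $\mathcal A_V$.

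Take the sign matrix from the proof of Theorem 2 i), for a path that starts at $\rho$. Its columns are distinct. Indeed, $n-1>\binom{s-1}2$, so each of the first $s-1$ columns changes sign, no two columns change at the same row, and the last column never changes.

For almost every positive $b$, these columns are noncritical points over $(b,[0])$, and some maximal minor $\Delta$ is nonzero at them. Continuing them to a nearby fiber over $\mathcal P^\circ$ shows that $\Delta\not\equiv0$ on $\mathcal E_s$. By connectedness, $\Delta$ vanishes identically on no nonempty open subset of $\mathcal E_s$.

Now take $b=\mathbf 1$ and the states with $z_e=\exp(2\pi\mathrm iq/n)$ on every line, for $s$ consecutive integers $q$ with $|q|\le s/2$. They lie over $(\mathbf 1,[0])$, and they are distinct because $s\le n$. They are noncritical because $D=n\cos^{n-1}(2\pi q/n)\ne0$ for odd $n$.

These states extend to holomorphic sections of $\Pi$ over a ball around $(\mathbf 1,[0])$. By the real implicit function theorem, the sections have real angles over real parameters. Along them, $\Delta$ is a holomorphic function that is not identically zero. It is therefore nonzero at real parameters arbitrarily close to $(\mathbf 1,[0])$.

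At such parameters we have $s$ solutions of one PF problem, with line angles less than $\pi s/n+\varepsilon$ in absolute value, for which $\mathcal A_V$ is onto. Lemma 2 provides the required open set. $\square$

### Proof of Theorem 4

All constants in this proof are positive and depend only on $\nu$. We take $c\le1$, so the columns of $V$ are almost surely observable and linearly independent.

*Step 1: reduction.* Suppose that there is a conflict. The matrices $X_j$ of Lemma 1 sum to zero, so some nonzero $X=X_j$ has $\operatorname{tr}X\le0$. This matrix has at most one negative eigenvalue. Hence
$$X\ne0,\qquad \mathcal A_V(X)=0,\qquad \|X\|_*\le2\|X\|_F. \tag{5}$$

At least half of the buses are of one kind: either buses with a specified magnitude, or PQ buses. A ball of radius two in the network has at most $d^2+1$ buses. A greedy choice therefore gives a set $\mathcal I$ of $N\ge n/(4d^2)$ buses of one kind whose closed neighborhoods are disjoint.

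Write row $k$ of $V$ as $(h+\xi_k)^*$, where $h^*$ is the common mean of the rows. Put $x=Xh$ and $x_0=h^*Xh$. At a bus with a specified magnitude, (5) implies that
$$F_k=x_0+\xi_k^*x+x^*\eta_k+\xi_k^*X\eta_k,\qquad \eta_k=\xi_k,$$
vanishes. At a PQ bus, (2) and (5) imply that
$$F_k=x^*\eta_k+\xi_k^*X\eta_k,\qquad \eta_k=\xi_k-\sum_lw_{kl}\xi_l,\qquad w_{kl}=\frac{\bar y_{kl}}{\sum_{l'}\bar y_{kl'}},$$
vanishes. The admittances lie in one quadrant, so $\sum_l|w_{kl}|\le\sqrt2$.

In both cases, the pairs $(\xi_k,\eta_k)$ with $k\in\mathcal I$ are independent. For each $k$, the coordinate pairs $(\xi_{k,i},\eta_{k,i})$ are independent, centered and uniformly bounded.

Regard $F_k$ as a real-linear function of a free triple $(x_0,x,X)$, with $x_0=0$ in the PQ case. Let $\Omega$ be the set of triples with
$$x_0^2+\|x\|_2^2+\|X\|_F^2=1,\qquad \|X\|_*\le2\|X\|_F .$$
It suffices to show that, with the stated probability, the $F_k$ with $k\in\mathcal I$ have no common zero in $\Omega$.

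*Step 2: moments.* Fix a point of $\Omega$, condition on the neighbors of $k$, and write $\zeta_i=\xi_{k,i}$. Up to an additive constant, $F_k$ equals
$$\sum_i\big(\bar x_i\zeta_i+\beta_i\bar\zeta_i+X_{ii}|\zeta_i|^2\big)+\sum_{i<j}\big(X_{ij}\bar\zeta_i\zeta_j+X_{ji}\zeta_i\bar\zeta_j\big)$$
for some numbers $\beta_i$. The terms in parentheses are mutually uncorrelated.

Since $\nu$ has a density, the functions $1,\zeta_1,\bar\zeta_1,|\zeta_1|^2$ are linearly independent in $L^2$, and so are $\bar\zeta_1\zeta_2$ and $\zeta_1\bar\zeta_2$. The conditional variance of $F_k$ is therefore at least $c_0(\|x\|_2^2+\|X\|_F^2)$. In the magnitude case we also have $\mathbb EF_k=x_0+\mathbb E|\zeta_1|^2\operatorname{tr}X$, with $|\operatorname{tr}X|\le2\|X\|_F$. Thus $\mathbb E|F_k|^2\ge c_1$ in both cases.

For martingale differences $\delta_i$, Burkholder's inequality gives $\|\sum_i\delta_i\|_{L^4}^2\le C_0\sum_i\|\delta_i\|_{L^4}^2$. Apply it once to the linear part and the centered diagonal part of $F_k$. Apply it twice to the off-diagonal part
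$$\sum_j\Big(\eta_{k,j}\sum_{i<j}X_{ij}\bar\xi_{k,i}+\bar\xi_{k,j}\sum_{i<j}X_{ji}\eta_{k,i}\Big).$$
Together with $|\operatorname{tr}X|\le2$, this gives $\mathbb E|F_k|^4\le C_1$.

Let $\psi(w)=\min\{|\operatorname{Re}w|,1\}+\min\{|\operatorname{Im}w|,1\}$. The Paley–Zygmund inequality now gives $\mathbb E\psi(F_k)\ge c_2$ everywhere on $\Omega$.

*Step 3: uniformity.* We use standard inequalities, which can be found in [16]. Define
$$G=\sup_\Omega\sum_{k\in\mathcal I}\big(\mathbb E\psi(F_k)-\psi(F_k)\big),$$
and let $\epsilon_k$ be independent random signs. Symmetrization and contraction, together with $\|X\|_*\le2$, give
$$\mathbb EG\le C_2\,\mathbb E\sup_\Omega\Big|\sum_k\epsilon_kF_k\Big|\le C_3\Big(\sqrt{Ns}+\mathbb E\Big\|\sum_k\epsilon_k\eta_k\xi_k^*\Big\|\Big).$$

For unit vectors $y,y'$, the variables $\epsilon_k(y^*\eta_k)(\xi_k^*y')$ are independent and centered. As products of sub-Gaussian variables, they have uniformly bounded sub-exponential norms. Bernstein's inequality and a $\frac14$-net of the unit sphere of size at most $9^{2s}$ bound the last expectation by $C_4(\sqrt{Ns}+s)$.

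So $\mathbb EG\le c_2N/4$ when $s\le c_3N$. Changing one pair $(\xi_k,\eta_k)$ changes $G$ by at most 2. By the bounded differences inequality, $G\le c_2N/2$ with probability at least $1-e^{-c_4N}$. On this event, $\sum_k\psi(F_k)\ge c_2N/2>0$ throughout $\Omega$, so there is no conflict. $\square$

### Proof of Theorem 5

*Step 1: the feeder.* Join $\rho$ to bus 1 with susceptance $1$, and bus 1 to bus 2 with susceptance $b=1/(2\gamma^2)$. Consider real positive states $(u_\rho,u_1,u_2)=(1,t-\alpha/t,t)$ of this three-bus system. Their active injections vanish, and
$$q_2=b\alpha,\qquad q_1=u_1(u_1-1)-b\alpha+b\alpha^2/t^2 .$$

Set $\alpha=\gamma$ and let $\gamma\to0$. Then $q_1+b\gamma$ converges, together with its derivatives in $t$, to $t^2-t+1/(2t^2)$. This function has a nondegenerate minimum at $t=1$. For small $\gamma$ there are thus two values of $t$ near 1 with the same $(q_1,q_2)$ and with $\partial q_1/\partial t\ne0$. We fix $\gamma$ and these values so that all voltages of both states lie in an open disc on which the density has a positive lower bound.

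Both states are observable. Indeed, at a real positive state the Jacobian splits into a magnitude block and an angle block. The first is nonsingular because $\partial(q_1,q_2)/\partial(t,\alpha)$ is. The second is a reduced Laplacian with positive weights.

The five measurements and the phase of $u_\rho$ are therefore local coordinates on $\mathbb C^3$ at both states. We obtain disjoint neighborhoods $\mathcal O,\mathcal O'$ and a bi-Lipschitz map $\Phi$ from $\mathcal O$ onto $\mathcal O'$ that preserves the measurements and $u_\rho$. We take the neighborhoods small enough that the joint density of the three voltages has a positive lower bound on both.

*Step 2: reduction to $O(n)$ parameters.* Let $v$ be a state of the whole network, and let $u$ be its restriction to the three buses. Almost surely, $u$ is observable and $v_\rho\ne0$. Define $T_v:\mathbb C^3\to\mathbb C^n$ by extending $y$ with the value $y_\rho v_k/v_\rho$ at each remaining bus $k$. Then $T_v$ is injective and $T_vu=v$. Let $\mathcal H$ be the space of Hermitian matrices that vanish outside rows and columns 1 and 2. Its dimension is $4n-4$.

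Let $Z$ belong to the cone $\mathcal K(u)$ of the three-bus system. Then $Z_{\rho\rho}=0$, so $T_vZT_v^*\in\mathcal H$. The measurements of this matrix at buses 1 and 2 equal those of $Z$, and no other measurement involves rows or columns 1 and 2. Also, $T_v^*$ maps $v^\perp$ into $u^\perp$. Hence $T_vZT_v^*\in\mathcal K(v)\cap\mathcal H$.

Suppose that $M$ certifies all $v_j$. By Lemma 1 i), a large multiple of its orthogonal projection onto $\mathcal H$ belongs to all of the closed convex sets
$$\mathcal C(v_j),\qquad\text{where}\quad \mathcal C(v)=\{M'\in\mathcal H:\tilde\kappa(T_v^*M'T_v,u)\ge1\}.$$

*Step 3: counting.* Fix $M'\in\mathcal H$ and the voltages outside the three buses. For $u\in\mathcal O$, replacing $u$ by $\Phi(u)$ does not change $T_v$. One matrix cannot certify both $u$ and $\Phi(u)$, since they are distinct solutions of the same PF problem. So the set of $u\in\mathcal O\cup\mathcal O'$ for which $M'\notin\mathcal C(v)$ has measure at least a fixed positive number. Consequently,
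$$\mathbb P\{M'\in\mathcal C(v)\}\le1-\omega$$
for some $\omega>0$ that depends only on $\nu$.

Suppose that $\bigcap_j\mathcal C(v_j)$ is nonempty, and let $M^\circ$ be its point of minimum norm. Apply Helly's theorem to these sets and the open ball of radius $\|M^\circ\|_F$ about the origin. It follows that $M^\circ$ is already the point of minimum norm in the intersection of some $4n$ of the sets.

For each fixed choice of $4n$ indices, that point is independent of the remaining states. The probability of joint recoverability is therefore at most
$$\binom s{4n}(1-\omega)^{s-4n}.$$
If $C$ is large enough in terms of $\omega$, this is at most $e^{-s/C}$ for all $s\ge Cn$. $\square$

## VI. Conclusion

For every system of $2n-1$ quadratic measurements with an observable state, the objective design problem of [1] is feasible for almost every $s$-tuple when $\binom s2\le n-2$. This threshold is exact on generic lossless PV networks with a Hamiltonian path. On suitable odd rings, it remains exact among states with small line angles. Under the i.i.d. model of Section IV, a linear number of points can be recovered on bounded-degree networks, and in general no more. We have not determined the exact generic capacity of networks with PQ buses or substantial losses, nor the size of the recovered neighborhoods.
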